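\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathrm P}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\cT}{\mathcal T}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\mathsf d}
\allowdisplaybreaks

\begin{document}

\title{How many folds can the bootstrap tolerate in\\ double/debiased machine learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a fixed number of folds, all exchangeably weighted bootstraps of the fold-averaged double/debiased machine learning (DML) estimator agree to first order with one another and with the normal approximation. We determine what happens when the number of folds $K$ grows with the sample size $n$. For scores that are smooth in the target parameter, the bootstrap is consistent in every regular problem if and only if the truncated second and third moments of the weights satisfy two explicit conditions. Efron's bootstrap, the Bayesian bootstrap and half-sampling meet these conditions exactly when $K=o(n^{3/4})$, far beyond the range $K=o(n^{1/2})$ of Wald inference. Weights whose limiting variance is not one meet them exactly when $K=o(n^{1/2})$, and heavy-tailed weights produce every exponent in between. The exponent $3/4$ cannot be improved by any nonnegative weights, exchangeable or not, under any rescaling that depends only on the weights.
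\end{abstract}

\section{Introduction}

Double/debiased machine learning (DML) \citep{ccddhnr} estimates a finite-dimensional parameter from an orthogonal moment condition whose nuisance component is learned on other data. In the version known as DML1, the sample is cut into $K$ folds of size $m=n/K$, the moment equation is solved in each fold, and the $K$ solutions are averaged.

\citet{linhan} recently justified a simple bootstrap for this estimator. One draws a single exchangeable weight vector, keeps the folds and the fitted nuisances, solves the weighted equation in each fold, and averages. The resulting perturbation of the estimator is divided by $c$, where $c^2$ is the limiting variance of the weights. For fixed $K$, every weight law of \citet{pw} then yields the same normal limit as Wald inference. In that theory $c$ is only a normalizing constant, and nothing at first order favors the bootstrap over the normal approximation.

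More folds give each learner more training data, but they also shrink the samples on which the equation is solved. \citet{velez} showed that DML1 acquires a first-order bias when $K\asymp n^{1/2}$, so that Wald intervals undercover, for instance for the local average treatment effect. The bootstrap of \citet{linhan} solves the equation again in every fold and therefore has a bias of the same kind. This suggests a question: for which weights, and up to how many folds, is it the \emph{right} bias?

We answer the question for scores that are smooth in the target parameter. Let $M_j=n^{-1}\sum_{i}\min(W_i,m)^j$ be the empirical moments of the weights, truncated at the fold size. Theorem~\ref{thm:main} shows, for an arbitrary sequence $K$, that the bootstrap is consistent in all regular problems if and only if
\[
\frac{K}{n^{1/2}}\,(M_2-1-c)\to0\qquad\text{and}\qquad \frac{K^2}{n^{3/2}}\,M_3\to0\qquad\text{in probability.}
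\]
The first condition involves $c$, whereas $M_2-1$ tends to $c^2$. Hence only weights with $c=1$ can outlast Wald inference. Efron's weights do so for all $K=o(n^{3/4})$. Between $n^{1/2}$ and $n^{3/4}$ folds the estimator need not be root-$n$ consistent, and yet the basic bootstrap interval has nominal limiting coverage and the usual length. Theorem~\ref{thm:barrier} shows that $n^{3/4}$ is a barrier even without exchangeability or moment conditions: one fixed problem with a bounded linear score defeats all nonnegative weights.

The closest results are those of \citet{linhan}, who keep $K$ fixed but allow nonsmooth scores, and \citet{velez}, who derives the sampling law of DML1 for linear scores and $K=O(n^{1/2})$. The latter also shows that the pooled estimator DML2 is free of this bias. Without nuisances, DML1 is the divide-and-conquer average \citep{zdw,rn}, which \citet{chenpeng} bootstrap in a regime where the bias is negligible. That a bootstrap can reproduce an asymptotic bias is known from kernel-based estimation \citep{cj} and from fixed-effect panels \citep{hj}. A residual bias of order $m^{-2}$, which corresponds to the exponent $3/4$, is familiar from particular bias corrections \citep{dj,wzh}. It is also classical that moments of the weights govern higher-order accuracy \citep{hm,bb}. To our knowledge, the new results here are the validity of the DML bootstrap beyond the Wald range, the necessary and sufficient condition on the weights, and the impossibility theorem for all weights.

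Section~\ref{sec:setup} defines the estimator and its bootstrap, Section~\ref{sec:theory} states the results, and Section~\ref{sec:proofs} proves them.

\paragraph*{Notation.}
We write $a\wedge b=\min(a,b)$ and $\P[f]=\int f\,d\P$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a multilinear map, and $\|f\|_{\P,q}=(\P[\|f\|^q])^{1/q}$. Inequalities between vectors are componentwise. Constants, including those implied by $\lesssim$ and $\asymp$, never depend on $n$, on $K$ or on the realized weights. The orders $o_\P$ and $O_\P$ refer to the joint law of data and weights, and $\P_{W|X}$ is probability given the data. All estimators are taken to be measurable.

\section{Setup}\label{sec:setup}

\subsection{Double/debiased machine learning with many folds}

Let $X_1,\ldots,X_n$ be independent with a common law $\P$ that does not depend on $n$. The target $\theta_0\in\Theta\subset\R^d$ and the nuisance $\eta_0$ satisfy $\P[\psi(\cdot;\theta_0,\eta_0)]=0$ for a known $\R^d$-valued score $\psi$. The indices are split into nonrandom folds $I_1,\ldots,I_K$ of size $m=n/K$. Limits are taken along any sequence of pairs $(n,K)$ with $n\to\infty$ and $K\ge2$ dividing $n$. We put
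\[
\kappa_n:=K/\sqrt n=\sqrt n/m .
\]

A point $\hat\theta\in\Theta$ is an \emph{$\epsilon$-solution} for $f:\Theta\to\R^d$ if $\|f(\hat\theta)\|\le\inf_\Theta\|f\|+\epsilon$. Let $\hat\eta_{0,k}$ be a function of the observations outside $I_k$, and let $\check\theta_{0,k}$ be an $\epsilon_n$-solution for $\theta\mapsto m^{-1}\sum_{i\in I_k}\psi(X_i;\theta,\hat\eta_{0,k})$. The DML estimator and its normalized error are
\[
\check\theta_0:=\frac1K\sum_{k=1}^K\check\theta_{0,k},\qquad T_n:=\sqrt n(\check\theta_0-\theta_0).
\]

\subsection{Bootstrap procedure}

The weights $W=(W_1,\ldots,W_n)$ form a triangular array that is independent of the data.

\begin{assumption}\label{as:W}
\leavevmode
\begin{enumerate}[itemsep=0pt,label=(\roman*)]
\item $W$ is exchangeable and nonnegative, and $\sum_iW_i=n$.
\item $\lim_{t\to\infty}\limsup_{n\to\infty}\E[W_1^2\ind(W_1>t)]=0$.
\item $n^{-1}\sum_i(W_i-1)^2\to c^2$ in probability, where $0<c<\infty$.
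\end{enumerate}
\end{assumption}

The conditions of \citet{pw} imply Assumption~\ref{as:W}; see Step~III of the main proof in \citet{linhan}.

\begin{example}\label{ex:weights}
The following standard schemes satisfy Assumption~\ref{as:W}.
\begin{enumerate}[itemsep=0pt,label=(\roman*)]
\item Efron's multinomial weights have $c=1$. Double bootstrap weights, obtained by resampling a resample, have $c^2=2$.
\item Normalized multipliers are $W_i=\xi_i/\bar\xi$, where the $\xi_i$ are positive and i.i.d.\ with mean one and variance $c^2$, and $\bar\xi$ is their average. Gamma multipliers of shape $\alpha$ have $c^2=1/\alpha$. The case $\alpha=1$ is the Bayesian bootstrap.
\item The delete-$h$ jackknife puts weight $n/(n-h)$ on a uniformly chosen set of $n-h$ indices. If $h/n\to u\in(0,1)$, then $c^2=u/(1-u)$. Half-sampling is the case $h=\lfloor n/2\rfloor$.
\end{enumerate}
\end{example}

Following \citet{linhan}, let $\check\theta^*_{0,k}$ be an $\epsilon_n$-solution for $\theta\mapsto m^{-1}\sum_{i\in I_k}W_i\psi(X_i;\theta,\hat\eta_{0,k})$. If all weights in $I_k$ vanish, we take $\check\theta_{0,k}^*=\check\theta_{0,k}$. Define
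\[
\check\theta_0^*:=\frac1K\sum_{k=1}^K\check\theta^*_{0,k},\qquad T_n^*:=\sqrt n\,c^{-1}(\check\theta_0^*-\check\theta_0).
\]
The bootstrap is \emph{consistent} if
\begin{equation}\label{eq:cons}
\sup_{t\in\R^d}\big|\P_{W|X}(T_n^*\le t)-\P(T_n\le t)\big|=o_\P(1).
\end{equation}
This definition does not require $T_n$ to be tight.

\section{Theory}\label{sec:theory}

We first describe the problems under consideration. Let $c_0,c_1>0$ be constants, and let $\cT_n$ be nonrandom sets of nuisance values that contain $\eta_0$.

\begin{assumption}\label{as:score}
\leavevmode
\begin{enumerate}[itemsep=0pt,label=(\roman*)]
\item $\Theta$ is compact and convex, with $\theta_0$ in its interior. For all $\theta\in\Theta$, $\|\P[\psi(\cdot;\theta,\eta_0)]\|\ge c_0\|\theta-\theta_0\|$. The covariance matrix of $\psi(X_1;\theta_0,\eta_0)$ is nonsingular.
\item For $\eta\in\cT_n$, the map $\theta\mapsto\psi(x;\theta,\eta)$ is four times continuously differentiable, and the envelope $F_\eta(x):=\max_{0\le j\le4}\sup_{\theta\in\Theta}\|\partial_\theta^j\psi(x;\theta,\eta)\|$ satisfies $\|F_\eta\|_{\P,4}\le c_1$.
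\end{enumerate}
\end{assumption}

Nuisance values are compared through the scores that they produce:
\[
\dd(\eta,\eta'):=\max_{0\le j\le3}\,\sup_{\theta\in\Theta}\big\|\partial_\theta^j\psi(\cdot;\theta,\eta)-\partial_\theta^j\psi(\cdot;\theta,\eta')\big\|_{\P,2}.
\]
For $l\ne k$, let $\hat\eta_{0,k}^{(l)}$ be $\hat\eta_{0,k}$ recomputed after the data in fold $l$ are replaced by an independent copy. Set
\begin{gather*}
r_n:=\sup_{\eta\in\cT_n}\dd(\eta,\eta_0),\qquad \lambda_n:=\sup_{\eta\in\cT_n}\|\P[\psi(\cdot;\theta_0,\eta)]\|,\\
\gamma_n^2:=\max_{k\ne l}\E\big[\dd(\hat\eta_{0,k},\hat\eta_{0,k}^{(l)})^2\,\ind(\hat\eta_{0,k},\hat\eta^{(l)}_{0,k}\in\cT_n)\big].
\end{gather*}

\begin{assumption}\label{as:nuis}
\leavevmode
\begin{enumerate}[itemsep=0pt,label=(\roman*)]
\item $K\max_k\P(\hat\eta_{0,k}\notin\cT_n)\to0$.
\item $\lambda_n+\epsilon_n=o(n^{-1/2})$.
\item $\rho_n:=(1+\kappa_n)r_n+K^{1/2}\gamma_n\to0$.
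\end{enumerate}
\end{assumption}

The bound on $\lambda_n$ is the usual consequence of Neyman orthogonality and a product rate. Since $\gamma_n\le2r_n$, part (iii) reduces to $r_n\to0$ for fixed $K$, and it follows from the customary rate $r_n=o(n^{-1/4})$ when $K=O(n^{1/2})$.

For $K=O(n^{3/4})$ the same rate suffices for learners that are stable in the sense of \citet[Assumption~3]{velez}; see also \citet{csa}. Indeed, suppose that $\dd$ is dominated on $\cT_n$ by a Hilbert norm in which the replacement of any one training point moves the learner by $o(n^{-1/2})$ in root mean square. The Efron--Stein inequality then gives $\gamma_n^2=o(m/n)=o(1/K)$.

A \emph{problem} consists of the law, the score, the learners and the chosen solutions. It is \emph{regular} if Assumptions~\ref{as:score} and~\ref{as:nuis} hold. For a regular problem, write
\[
J_0:=\P[\partial_\theta\psi(\cdot;\theta_0,\eta_0)],\qquad H_0:=\P[\partial^2_\theta\psi(\cdot;\theta_0,\eta_0)].
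\]
By Assumption~\ref{as:score}(i), the singular values of $J_0$ are at least $c_0$. Define $\bar\psi_0:=-J_0^{-1}\psi(\cdot;\theta_0,\eta_0)$, $\Sigma:=\P[\bar\psi_0\bar\psi_0^\top]$ and
\begin{equation}\label{eq:b}
b:=-J_0^{-1}\,\P\Big[\partial_\theta\psi(\cdot;\theta_0,\eta_0)\,\bar\psi_0+\tfrac12H_0[\bar\psi_0,\bar\psi_0]\Big].
\end{equation}
This is the classical second-order bias coefficient of a $Z$-estimator \citep{rsu}. For linear scores it is the vector $\Lambda$ of \citet{velez}, which vanishes for the average treatment effect and is typically nonzero in instrumental variable models. For $\P[g]=0$, let
\[
\G_n[g]:=\frac1{\sqrt n}\sum_{i=1}^ng(X_i),\qquad \G_n^*[g]:=\frac1{\sqrt n}\sum_{i=1}^n(W_i-1)g(X_i).
\]

Our first result identifies the law that the bootstrap has to reproduce.

\begin{theorem}[Sampling law with many folds]\label{thm:sampling}
In a regular problem with $K=o(n^{3/4})$,
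\[
T_n=\G_n[\bar\psi_0]+\kappa_nb+o_\P(1).
\]
\end{theorem}

For linear scores and bounded $\kappa_n$, the corresponding limit law is due to \citet[Theorem~1]{velez}, under conditions that are not nested with ours.

A single elementary problem will account for all the necessity statements below.

\begin{example}[A test problem]\label{ex:test}
Let $X=(Y,Z,Z')$ have independent coordinates, where $Z$ and $Z'$ are symmetric signs and $Y$ equals $2$ or $-1$ with probabilities $1/3$ and $2/3$. Thus $\E Y=0$ and $\E Y^2=\E Y^3=2$. Take $\Theta=[-11,11]^3$, $\epsilon_n=0$, no nuisance, and the linear score
\[
\psi(X;\theta)=\big(Y-\theta_1,\ Z+Y\theta_1-\theta_2,\ Z'+Y\theta_2-\theta_3\big)^\top.
\]
Here $\P[\psi(\cdot;\theta)]=-\theta$, so $\theta_0=0$ and the problem is regular for every sequence $K$. Moreover, $\bar\psi_0(X)=(Y,Z,Z')^\top$ and $b=(0,2,0)^\top$.
\end{example}

We can now state the main theorem. With $M_j:=n^{-1}\sum_{i=1}^n(W_i\wedge m)^j$, consider the conditions
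\begin{align}
Kn^{-1/2}\,(M_2-1-c)&=o_\P(1),\label{eq:M2}\\
K^2n^{-3/2}\,M_3&=o_\P(1).\label{eq:M3}
\end{align}

\begin{theorem}[Characterization of bootstrap consistency]\label{thm:main}
Let the weights satisfy Assumption~\ref{as:W}, and let the sequence $K$ be arbitrary. The following statements are equivalent:
\begin{enumerate}[itemsep=0pt,label=(\alph*)]
\item the bootstrap is consistent in every regular problem;
\item the bootstrap is consistent in Example~\ref{ex:test};
\item conditions \eqref{eq:M2} and \eqref{eq:M3} hold.
\end{enumerate}
Moreover, \eqref{eq:M3} alone implies that $K=o(n^{3/4})$ and that, in every regular problem,
\begin{equation}\label{eq:bootexp}
\sqrt n(\check\theta_0^*-\check\theta_0)=\G_n^*[\bar\psi_0]+\kappa_n(M_2-1)b+o_\P(1).
\end{equation}
Under \eqref{eq:M3}, the bootstrap is consistent in a given regular problem if and only if $b=0$ or \eqref{eq:M2} holds.
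\end{theorem}

Expansion \eqref{eq:bootexp} explains the role of $c$. Reweighting creates noise proportional to $c$ and bias proportional to $c^2$, so division by $c$ calibrates both only if $c=1$.

One might hope to pass $n^{3/4}$ by leaving Assumption~\ref{as:W}: by resampling within folds, by letting the variance of the weights vanish or diverge, or by normalizing differently. None of these changes helps.

\begin{theorem}[A barrier for all weights]\label{thm:barrier}
Consider Example~\ref{ex:test}. Let $W$ be any nonnegative random vector that is independent of the data, let $s_n$ be any positive function of $W$, and redefine $T_n^*:=\sqrt n\,s_n^{-1}(\check\theta_0^*-\check\theta_0)$. If \eqref{eq:cons} holds, then $K=o(n^{3/4})$.
\end{theorem}

We next evaluate the criterion for specific schemes. Call the weights \emph{universally consistent} if statement (a) of Theorem~\ref{thm:main} holds.

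\begin{proposition}[Exact thresholds for different weights]\label{prop:schemes}
Let Assumption~\ref{as:W} hold.
\begin{enumerate}[itemsep=0pt,label=(\roman*)]
\item Weights with $c\ne1$ are universally consistent if and only if $K=o(n^{1/2})$. Weights with $c=1$ are universally consistent whenever $K=O(n^{1/2})$.
\item Efron's bootstrap, the Bayesian bootstrap and half-sampling are universally consistent if and only if $K=o(n^{3/4})$.
\item Consider normalized multipliers with $c=1$ and $\P(\xi_1>t)\asymp t^{-\beta}$ for $t\ge1$, where $2<\beta<3$. They are universally consistent if and only if
\[
K=o\big(n^{(2\beta-3)/(2\beta-2)}\big).
\]
\end{enumerate}
\end{proposition}

Thus double bootstrap weights, Gamma multipliers with $\alpha\ne1$ and the delete-$h$ jackknife with $u\ne1/2$ all stop at $n^{1/2}$. The exponent in (iii) takes every value in $(1/2,3/4)$.

\begin{remark}[Confidence intervals]
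Let $d=1$ and $\sigma^2=\Sigma$. Let $q_\alpha$ and $z_\alpha$ be the $\alpha$-quantiles of $T_n^*$ given the data and of $N(0,1)$. Under \eqref{eq:M2} and \eqref{eq:M3}, the theorems give $q_\alpha=\kappa_nb+\sigma z_\alpha+o_\P(1)$. The basic interval
\[
\big[\check\theta_0-n^{-1/2}q_{1-\alpha/2},\ \check\theta_0-n^{-1/2}q_{\alpha/2}\big]
\]
therefore has limiting coverage $1-\alpha$ and the same first-order length as the Wald interval. This remains true when $\kappa_n|b|\to\infty$, in which case the Wald coverage tends to zero.

For general weights and $\kappa_n\to\kappa<\infty$, the conditional limit of $T_n^*$ is $N(c\kappa b,\sigma^2)$. The limiting coverage is then $\P(|N(\omega\kappa b/\sigma,1)|\le z_{1-\alpha/2})$, where $\omega=1$ for the Wald interval and $\omega=1-c$ for the basic interval. For the percentile interval $\check\theta_0+n^{-1/2}[q_{\alpha/2},q_{1-\alpha/2}]$ one gets $\omega=1+c$. If $\kappa b\ne0$, the percentile interval is thus worse than Wald for every scheme.
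\end{remark}

\begin{remark}[Smoothness cannot simply be dropped]
Take the median score $\psi(x;\theta)=1/2-\ind(x\le\theta)$ with uniform data on $[0,1]$, even $m$, and $\kappa_n\to\kappa\in(0,\infty)$. The exact solutions in a fold form the interval between its two middle order statistics. If left endpoints are chosen, $T_n$ has bounded mean and variance. Switch to midpoints, keeping $\check\theta_0^*$ unchanged. The $K$ interval lengths are independent with mean $1/(m+1)$ and variance $O(m^{-2})$. The switch therefore adds $\kappa/2+o_\P(1)$ to $T_n$ and subtracts $\kappa/(2c)+o_\P(1)$ from $T_n^*$. No probability law is invariant under a nonzero shift, so \eqref{eq:cons} fails for at least one of the two choices, for any weights satisfying Assumption~\ref{as:W}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:barrier} concerns the rescaled law of $\check\theta_0^*-\check\theta_0$. It does not restrict procedures that pool the folds or combine several resampling laws, such as higher-order jackknife corrections.
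\end{remark}

\section{Technical details}\label{sec:proofs}

\paragraph*{Additional notation.}
A vector $w\in[0,1]^n$ is a vector of \emph{fold weights} if $\sum_{i\in I_k}w_i=1$ for each $k$. For such a vector put
\[
p_{j,k}:=\sum_{i\in I_k}w_i^j,\qquad \bar p_j:=\frac1K\sum_{k=1}^Kp_{j,k}.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
p_{2,k}\ge1/m,\qquad p_{2,k}^2\le p_{3,k}\le1.
\end{equation}
Let $\bar W_k:=m^{-1}\sum_{i\in I_k}W_i$. The fold weights \emph{induced} by $W$ are $w_i=W_i/(m\bar W_k)$ for $i\in I_k$, with $w_i=1/m$ if $\bar W_k=0$.

\paragraph*{Preliminary facts.}
Under Assumption~\ref{as:W}, let $\overline{W^2}:=n^{-1}\sum_iW_i^2$ and $A:=2+c^2$. The event $\mathcal D:=\{\overline{W^2}\le A\}$ has probability tending to one. Since $n^{-1}\sum_iW_i\ind(W_i\ge1/2)\ge1/2$, Cauchy--Schwarz shows that on $\mathcal D$ a fraction at least $1/(4A)$ of the weights are at least $1/2$. Hence
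\begin{equation}\label{eq:M3low}
M_3\ge1/(32A)\quad\text{on }\mathcal D.
\end{equation}
A union bound and Assumption~\ref{as:W}(ii) give $\max_iW_i=o_\P(\sqrt n)$. We also have
\[
\E|\overline{W^2}-M_2|\le\E[W_1^2\ind(W_1>m)],\qquad \E[M_3/m]\le\E[W_1^2\{1\wedge (W_1/m)\}],
\]
and therefore
\begin{equation}\label{eq:UI}
M_2=1+c^2+o_\P(1)\quad\text{and}\quad M_3/m=o_\P(1)\qquad\text{if }m\to\infty.
\end{equation}

In a regular problem we may assume that $\hat\eta_{0,k}\in\cT_n$ surely. To see this, replace $\hat\eta_{0,k}$ by $\eta_0$ whenever it lies outside $\cT_n$, and solve the affected equations again. By Assumption~\ref{as:nuis}(i), the estimators change with probability $o(1)$. The quantity $K\gamma_n^2$ increases by at most $2r_n^2K\max_k\P(\hat\eta_{0,k}\notin\cT_n)=o(1)$. We adopt this convention from now on.

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Apply Lemma~\ref{lem:fixed} with $w_i=1/m$, so that $\bar p_2=1/m$ and $\bar p_3=1/m^2$. Its bound is of order $K^2n^{-3/2}+\sqrt n(\lambda_n+\epsilon_n)+m^{-1/2}+\rho_n$, which tends to zero.
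\end{proof}

We prove Theorem~\ref{thm:barrier} next, because it is needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
The proof has three steps. The first finds a discrepancy between conditional means that has the same sign for all weights. The other two show that rare events cannot hide it.

\medskip
{\bf Step I.} Given fold weights $w$, write $\bar Y_k=\sum_{i\in I_k}w_iY_i$, and define $\bar Z_k$ and $\bar Z_k'$ in the same way. The weighted equation in fold $k$ has the unique root
\begin{equation}\label{eq:root}
\big(\bar Y_k,\ \bar Z_k+\bar Y_k^2,\ \bar Z_k'+\bar Y_k\bar Z_k+\bar Y_k^3\big)^\top\in\Theta,
\end{equation}
whose mean is $2(0,p_{2,k},p_{3,k})^\top$. With the fold weights induced by $W$, it follows that
\[
\tau_n:=\E T_n=2\sqrt n\,(0,m^{-1},m^{-2})^\top,\qquad
\E[T_n^*\mid W]=\frac{2\sqrt n}{s_n}\,(0,\bar p_2-m^{-1},\bar p_3-m^{-2})^\top.
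\]
In every fold,
\[
(p_{3,k}-m^{-2})-\frac2m(p_{2,k}-m^{-1})=\sum_{i\in I_k}w_i(w_i-m^{-1})^2\ge0.
\]
Let $\ell_n(t):=t_3-2t_2/m$ and $V_n:=\ell_n(T_n^*-\tau_n)$. The last display says that $\E[\ell_n(T_n^*)\mid W]\ge0$, whereas $\ell_n(\tau_n)=-2\sqrt n/m^2$. Consequently
\begin{equation}\label{eq:gap}
\E[V_n\mid W]\ge 2K^2n^{-3/2}\quad\text{for every value of }W.
\end{equation}

\medskip
{\bf Step II.} Suppose that \eqref{eq:cons} holds and that $K^2n^{-3/2}\ge\delta>0$ along a subsequence. By \eqref{eq:root}, the $\check\theta_{0,k}$ are independent with $\E\|\check\theta_{0,k}\|^2\lesssim1/m$. Thus $\E\|T_n-\tau_n\|^2\lesssim1$. Pass to a further subsequence along which $1/m$ converges and $T_n-\tau_n$ converges in law. The limit has mean zero and a finite second moment. Taking expectations in \eqref{eq:cons} shows that the unconditional law of $T_n^*-\tau_n$ has the same limit. Hence $V_n$ converges in law to some $V$ with $\E V=0$ and $\E V^2<\infty$.

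Put $v_n^2:=\E[\|T_n^*-\tau_n\|^2\mid W]$. Given $W$, each coordinate of $T_n^*-\tau_n$ is a sum of functions of at most three observations. Lemma~\ref{lem:cited}(iii) therefore gives $\E[\|T_n^*-\tau_n\|^4\mid W]\lesssim v_n^4$. By the Paley--Zygmund inequality, $\P(\|T_n^*-\tau_n\|\ge v_n/2\mid W)$ is bounded below by a positive absolute constant. For every $B>0$, it follows that
\[
\P(v_n>B)\lesssim\P(\|T_n^*-\tau_n\|>B/2).
\]
Thus $v_n$ is tight.

\medskip
{\bf Step III.} Fix $\varepsilon\in(0,1)$ and choose $B$ so that $\P(v_n>B)\le\varepsilon$ along the subsequence. Let $h_L(x):=\max\{-L,x\wedge L\}$. We have $|x-h_L(x)|\le x^2/L$ and $V_n^2\le5\|T_n^*-\tau_n\|^2$. Hence \eqref{eq:gap} and Cauchy--Schwarz yield
\[
2\delta(1-\varepsilon)\le\E[V_n\ind(v_n\le B)]\le\E h_L(V_n)+\big\{\varepsilon\,\E h_L(V_n)^2\big\}^{1/2}+\frac{5B^2}L.
\]
Letting $n\to\infty$ and then $L\to\infty$ gives $2\delta(1-\varepsilon)\le(\varepsilon\,\E V^2)^{1/2}$. This is false for small $\varepsilon$.
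\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Throughout, $w$ denotes the fold weights induced by $W$.

\medskip
{\bf Step I.} Assume \eqref{eq:M3}. By \eqref{eq:M3low}, $K=o(n^{3/4})$, so Theorem~\ref{thm:sampling} and Lemma~\ref{lem:weights} apply. With probability tending to one, $\min_k\bar W_k\ge1/2$. On this event each $\check\theta_{0,k}^*$ is a $2\epsilon_n$-solution for $\theta\mapsto\sum_{i\in I_k}w_i\psi(X_i;\theta,\hat\eta_{0,k})$.

Apply Lemma~\ref{lem:fixed} conditionally on $W$. Lemma~\ref{lem:weights} gives $\sqrt n\bar p_3=o_\P(1)$, $m\bar p_3=o_\P(1)$ and $m\bar p_2=O_\P(1)$. The conditional Markov inequality then yields
\[
\sqrt n(\check\theta_0^*-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nmw_i\bar\psi_0(X_i)+\sqrt n\,\bar p_2b+o_\P(1).
\]
Replacing $mw_i$ by $W_i$ causes an error whose second moment given $W$ is
\begin{equation}\label{eq:replace}
\operatorname{tr}(\Sigma)\,\frac1n\sum_{i=1}^n(mw_i-W_i)^2=o_\P(1),
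\end{equation}
by Lemma~\ref{lem:weights}(i). By Lemma~\ref{lem:weights}(iii), $\sqrt n\bar p_2=\kappa_nM_2+o_\P(1)$. Subtracting the expansion in Theorem~\ref{thm:sampling} proves \eqref{eq:bootexp}.

\medskip
{\bf Step II.} Still under \eqref{eq:M3}, apply Lemma~\ref{lem:shift} with
\[
g=\bar\psi_0,\qquad\tau_n=\kappa_nb,\qquad\zeta_n=c^{-1}\kappa_n(M_2-1-c)b.
\]
This proves the last assertion of the theorem, and hence that (c) implies (a). Statement (a) implies (b) because Example~\ref{ex:test} is regular.

\medskip
{\bf Step III.} Assume (b). Theorem~\ref{thm:barrier} gives $K=o(n^{3/4})$, so Theorem~\ref{thm:sampling} and Lemma~\ref{lem:weights} again apply. Consider the third coordinate in \eqref{eq:root}. Given $W$, the variables $\bar Y_k\bar Z_k+\bar Y_k^3$ are independent, with means $2p_{3,k}$ and second moments $O(p_{2,k}^2)$. By \eqref{eq:CS}, their sum multiplied by $\sqrt n/K$ has conditional variance $O(m\bar p_3)$, which is $o_\P(1)$ by Lemma~\ref{lem:weights}(ii). Using also \eqref{eq:replace} and Theorem~\ref{thm:sampling}, we obtain, for $g(X)=Z'$,
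\[
T_{n,3}=\G_n[g]+o_\P(1),\qquad T^*_{n,3}=c^{-1}\G_n^*[g]+2c^{-1}\sqrt n\,\bar p_3+o_\P(1).
\]
Consistency passes to each coordinate. Lemma~\ref{lem:shift} therefore forces $\sqrt n\bar p_3=o_\P(1)$, which is \eqref{eq:M3} by Lemma~\ref{lem:weights}(iii). Since $b\ne0$ in Example~\ref{ex:test}, Step~II now gives \eqref{eq:M2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:schemes}]
In each case we check \eqref{eq:M2} and \eqref{eq:M3}. Note that $K^2n^{-3/2}=\kappa_n/m$.

\medskip
{\bf Part I. Claim (i).} If $\kappa_n=O(1)$, then \eqref{eq:M3} follows from \eqref{eq:UI}. Whenever \eqref{eq:M3} holds we have $m\to\infty$, and the left side of \eqref{eq:M2} equals $\kappa_n\{c^2-c+o_\P(1)\}$. Both assertions follow.

\medskip
{\bf Part II. Claim (ii).} Necessity is part of Theorem~\ref{thm:main}. For all three schemes $\E W_1^3$ is bounded, so $M_3=O_\P(1)$ and $\overline{W^2}-M_2=O_\P(1/m)$. Moreover, $\overline{W^2}=2+O_\P(n^{-1/2})$. This is immediate for half-sampling, and it follows from the central limit theorem for the Bayesian bootstrap.

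For Efron's bootstrap, $\sum_iW_i^2$ equals $n$ plus twice the number of pairs of draws that select the same index. These $\binom n2$ events are pairwise independent and have probability $1/n$. Hence $\sum_iW_i^2$ has mean $2n-1$ and variance at most $2n$, as required.

In all three cases the left sides of \eqref{eq:M2} and \eqref{eq:M3} are $O_\P((1+\kappa_n)/m)$. This is $o_\P(1)$ when $K=o(n^{3/4})$.

\medskip
{\bf Part III. Claim (iii).} The stated condition is equivalent to $\sqrt n\,m^{1-\beta}\to0$. Suppose that it holds. The tail assumption gives
\[
\E[\xi_1^2\ind(\xi_1>m/2)]\lesssim m^{2-\beta},\qquad \E(\xi_1\wedge m)^j\lesssim m^{j-\beta}\quad(j=3,4).
\]
Since $\bar\xi=1+O_\P(n^{-1/2})$, we get $M_3=O_\P(m^{3-\beta})$ and $\overline{W^2}-M_2=O_\P(m^{2-\beta})$. Truncating the $\xi_i$ at $m$ and applying Chebyshev's inequality gives
\[
\overline{W^2}-2=O_\P\big(m^{2-\beta}+n^{-1/2}m^{2-\beta/2}\big).
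\]
The left sides of \eqref{eq:M2} and \eqref{eq:M3} are thus $O_\P(\sqrt n\,m^{1-\beta}+m^{1-\beta/2})=o_\P(1)$.

Conversely, suppose that $\sqrt n\,m^{1-\beta}$ stays away from zero along a subsequence. Since $\beta>2$, we then have $nm^{-\beta}\to\infty$. With probability tending to one, $\bar\xi\le2$ and at least a constant multiple of $nm^{-\beta}$ of the $\xi_i$ exceed $2m$. On that event $M_3\gtrsim m^{3-\beta}$, so \eqref{eq:M3} fails.
\end{proof}

\subsection{Auxiliary lemmas}

The first lemma treats nonrandom weights, however unbalanced. Its reduction to a smooth function of means follows \citet{bg}. Its covariance bound is the standard one for stable cross-validation; compare \citet{bayle} and \citet{velez}.

\begin{lemma}[Expansion for fixed weights]\label{lem:fixed}
Consider a regular problem in which $\hat\eta_{0,k}\in\cT_n$ surely. There are constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, let $w$ be nonrandom fold weights, and let $\hat\theta_k$ be an $\epsilon$-solution for $\theta\mapsto\sum_{i\in I_k}w_i\psi(X_i;\theta,\hat\eta_{0,k})$ for each $k$. Then
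\begin{multline*}
\E\Big\|\sqrt n\Big(\frac1K\sum_{k=1}^K\hat\theta_k-\theta_0-\bar p_2b\Big)-\frac1{\sqrt n}\sum_{i=1}^nmw_i\bar\psi_0(X_i)\Big\|\\
\le C\big\{\sqrt n(\bar p_3+\lambda_n+\epsilon)+(m\bar p_3)^{1/2}+\rho_n\,m\bar p_2\big\}.
\end{multline*}
\end{lemma}

\begin{proof}
{\bf Step I. A smooth root map.} Let $\mathcal A$ be the finite-dimensional space of tuples $a=(a^{(0)},\ldots,a^{(3)})$, where $a^{(j)}$ is a symmetric $j$-linear map on $\R^d$ with values in $\R^d$. Give it the norm $\max_j\|a^{(j)}\|$, and put $Q_a(h):=\sum_{j=0}^3a^{(j)}[h,\ldots,h]/j!$. For $\eta\in\cT_n$, let $\mu_\eta:=\P[\psi(\cdot;\theta_0,\eta)]$ and
\[
\Psi_\eta(x):=(\psi-\mu_\eta,\partial_\theta\psi,\partial_\theta^2\psi,\partial_\theta^3\psi)(x;\theta_0,\eta),\qquad a_\eta:=\P[\Psi_\eta],\qquad J_\eta:=a_\eta^{(1)}.
\]
Then $a_\eta^{(0)}=0$ and $\|a_\eta-a_{\eta_0}\|\le r_n$.

Since $J_0$ is invertible, the implicit function theorem provides a smooth map $\Gamma$ on a ball around $a_{\eta_0}$ such that $Q_a(\Gamma(a))=0$, and such that $\Gamma(a)=0$ whenever $a^{(0)}=0$. Shrinking the ball and using a cutoff, we extend $\Gamma$ to a smooth map on $\mathcal A$ with compact support. For large $n$ and all $\eta\in\cT_n$, implicit differentiation gives
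\begin{equation}\label{eq:DG}
\Gamma(a_\eta)=0,\qquad D\Gamma(a_\eta)[s]=-J_\eta^{-1}s^{(0)}.
\end{equation}
Differentiating once more, with $u=-J_0^{-1}s^{(0)}$, gives
\[
\tfrac12D^2\Gamma(a_{\eta_0})[s,s]=-J_0^{-1}\big\{s^{(1)}u+\tfrac12H_0[u,u]\big\}.
\]
For $s=\Psi_{\eta_0}(X_1)-a_{\eta_0}$, the expectation of this expression is $b$, by \eqref{eq:b}.

\medskip
{\bf Step II. Approximation of each solution.} Put $S_{k,\eta}:=\sum_{i\in I_k}w_i\{\Psi_\eta(X_i)-a_\eta\}$. Fix $k$, and abbreviate $\eta=\hat\eta_{0,k}$ and $f(\theta)=\sum_{i\in I_k}w_i\psi(X_i;\theta,\eta)$. Let $\delta\in(0,1)$ be a small constant, let $\mathcal N$ be a finite $\delta$-net of $\Theta$, and take $n$ so large that $r_n\le\delta$. Define
\[
U:=\|S_{k,\eta}\|+\Big|\sum_{i\in I_k}w_iF_\eta(X_i)-\P[F_\eta]\Big|+\max_{t\in\mathcal N}\big\|f(t)-\P[\psi(\cdot;t,\eta)]\big\|.
\]
We claim that
\begin{equation}\label{eq:path}
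\|\hat\theta_k-\theta_0-\Gamma(a_\eta+S_{k,\eta})\|\lesssim U^4+\lambda_n+\epsilon .
\end{equation}
If $U+\lambda_n+\epsilon>\delta$, this holds because $\Theta$ and $\Gamma$ are bounded.

Suppose instead that $U+\lambda_n+\epsilon\le\delta$. Below, the constants in $O(\cdot)$ do not depend on $\delta$. The first four derivatives of $f$ are bounded by $c_1+1$ on $\Theta$. Passing from the net to $\Theta$ therefore gives
\[
\sup_{\theta\in\Theta}\|f(\theta)-\P[\psi(\cdot;\theta,\eta_0)]\|=O(\delta).
\]
Also $\|f(\hat\theta_k)\|\le\|f(\theta_0)\|+\epsilon\le\delta$. Assumption~\ref{as:score}(i) now yields $\|\hat\theta_k-\theta_0\|=O(\delta)$.

Let $h:=\Gamma(a_\eta+S_{k,\eta})$. By \eqref{eq:DG}, $\|h\|=O(U)=O(\delta)$. For small $\delta$ we thus have $\theta_0+h\in\Theta$ and $Q_{a_\eta+S_{k,\eta}}(h)=0$. The cubic Taylor polynomial of $f$ at $\theta_0$ is $\mu_\eta+Q_{a_\eta+S_{k,\eta}}$, so
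\[
\|f(\theta_0+h)\|\le\lambda_n+O(U^4),\qquad\text{and hence}\qquad\|f(\hat\theta_k)\|\le\lambda_n+O(U^4)+\epsilon.
\]
On the segment between $\hat\theta_k$ and $\theta_0+h$ we have $\|\partial_\theta f-J_0\|=O(\delta)$, which is at most $c_0/2$ for small $\delta$. It follows that $\|f(\hat\theta_k)-f(\theta_0+h)\|\ge(c_0/2)\|\hat\theta_k-\theta_0-h\|$. This proves \eqref{eq:path}.

Centered i.i.d.\ real variables $e_i$ satisfy $\E(\sum_{i\in I_k}w_ie_i)^4\le3p_{2,k}^2\E e_1^4$. We apply this, given the other folds, to the finitely many coordinates that make up $U$. We obtain $\E U^4\lesssim p_{2,k}^2$, and likewise $\E\|S_{k,\eta_0}\|^4\lesssim p_{2,k}^2$. By \eqref{eq:CS},
\begin{equation}\label{eq:e1}
\frac{\sqrt n}K\sum_k\E\big\|\hat\theta_k-\theta_0-\Gamma(a_{\hat\eta_{0,k}}+S_{k,\hat\eta_{0,k}})\big\|\lesssim\sqrt n(\bar p_3+\lambda_n+\epsilon).
\end{equation}

\medskip
{\bf Step III. The nonlinear part.} Define
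\[
N(a,s):=\Gamma(a+s)-\Gamma(a)-D\Gamma(a)[s],\qquad \phi_\eta:=-J_\eta^{-1}\{\psi(\cdot;\theta_0,\eta)-\mu_\eta\}.
\]
By \eqref{eq:DG},
\begin{equation}\label{eq:split}
\Gamma(a_\eta+S_{k,\eta})=\sum_{i\in I_k}w_i\phi_\eta(X_i)+N(a_\eta,S_{k,\eta}).
\end{equation}
The derivatives of $\Gamma$ are bounded. Thus $\|N(a,s)\|\lesssim\|s\|^2$ and
\[
\|N(a,s)-N(a',s')\|\lesssim\|a-a'\|\,\|s\|^2+(\|s\|+\|s'\|)\,\|s-s'\|.
\]
For fixed $\eta\in\cT_n$ we have $\E\|S_{k,\eta}\|^2\lesssim p_{2,k}$ and $\E\|S_{k,\eta}-S_{k,\eta_0}\|^2\lesssim r_n^2p_{2,k}$. Write $N_k:=N(a_{\eta_0},S_{k,\eta_0})$. Conditioning on the other folds gives
\[
\E\|N(a_{\hat\eta_{0,k}},S_{k,\hat\eta_{0,k}})-N_k\|\lesssim r_np_{2,k}.
\]

The $N_k$ are independent, and $\E\|N_k\|^2\lesssim p_{2,k}^2\le p_{3,k}$. Expand $\Gamma$ to third order at $a_{\eta_0}$. The summands of $S_{k,\eta_0}$ are independent and centered, so the quadratic term has mean $p_{2,k}b$ and the cubic term has mean $O(p_{3,k})$. The remainder has mean $O(p_{2,k}^2)$. Hence $\E N_k=p_{2,k}b+O(p_{3,k})$. Altogether,
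\begin{equation}\label{eq:e2}
\sqrt n\,\E\Big\|\frac1K\sum_kN(a_{\hat\eta_{0,k}},S_{k,\hat\eta_{0,k}})-\bar p_2b\Big\|\lesssim\kappa_nr_n\,m\bar p_2+\sqrt n\,\bar p_3+(m\bar p_3)^{1/2}.
\end{equation}

\medskip
{\bf Step IV. The linear part.} On $\cT_n$ we have $\P[\phi_\eta]=0$ and $\|\phi_\eta-\phi_{\eta'}\|_{\P,2}\lesssim\dd(\eta,\eta')$. Also $\phi_{\eta_0}=\bar\psi_0$. Let
\[
L_k:=\sum_{i\in I_k}w_i(\phi_{\hat\eta_{0,k}}-\bar\psi_0)(X_i),
\]
and let $\E_l$ denote integration over the data in fold $l$. Then $\E_kL_k=0$ and $\E\|L_k\|^2\lesssim r_n^2p_{2,k}$. For $l\ne k$, resampling fold $l$ and applying Jensen's inequality gives $\E\|L_k-\E_lL_k\|^2\lesssim\gamma_n^2p_{2,k}$. Since $\E_k$ and $\E_l$ are commuting orthogonal projections,
\[
|\E[L_k^\top L_l]|=\big|\E[(L_k-\E_lL_k)^\top(L_l-\E_kL_l)]\big|\lesssim\gamma_n^2(p_{2,k}p_{2,l})^{1/2}.
\]
Summing over $k$ and $l$ and using $m\bar p_2\ge1$, we get
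\begin{equation}\label{eq:e3}
\frac{\sqrt n}K\,\E\Big\|\sum_kL_k\Big\|\lesssim\big\{(r_n^2+K\gamma_n^2)\,m\bar p_2\big\}^{1/2}\le\rho_n\,m\bar p_2.
\end{equation}
The lemma follows from \eqref{eq:e1}--\eqref{eq:e3}.
\end{proof}

\begin{lemma}[Induced fold weights]\label{lem:weights}
Let Assumption~\ref{as:W} hold, let $m/\log n\to\infty$, and let $w$ be induced by $W$.
\begin{enumerate}[itemsep=0pt,label=(\roman*)]
\item $\P(\min_k\bar W_k\ge1/2)\to1$ and $n^{-1}\sum_i(mw_i-W_i)^2=o_\P(1)$. In particular, $m\bar p_2=O_\P(1)$.
\item $m\bar p_3=o_\P(1)$.
\item $\sqrt n\,\bar p_3=o_\P(1)$ if and only if \eqref{eq:M3} holds. In that case $\sqrt n\,\bar p_2=\kappa_nM_2+o_\P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A subscript $\pi$ indicates conditioning on the order statistics of $W$. Under this conditioning, the weights are assigned to the indices by a uniform permutation. All conditional bounds below are stated on $\mathcal D$, with constants that depend only on $A$.

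\medskip
{\bf Part I.} Lemma~\ref{lem:cited}(i) gives $\P_\pi(\min_k\bar W_k<1/2)\le Ke^{-m/(8A)}\to0$. If $\bar W_k\ge1/2$ and $i\in I_k$, then
\[
|mw_i-W_i|\le W_i\,\{1\wedge2|\bar W_k-1|\}.
\]
Exchangeable weights with a fixed sum have nonpositive covariances, so $\E(\bar W_k-1)^2\le\Var(W_1)/m\to0$. By Assumption~\ref{as:W}(ii), the right side of the display tends to zero in mean square, and its law does not depend on $i$. Since $m\bar p_2=n^{-1}\sum_i(mw_i)^2$, this proves (i).

\medskip
{\bf Part II.} We show that
\begin{equation}\label{eq:means}
\E_\pi p_{3,k}\asymp M_3/m^2,\qquad|\E_\pi p_{2,k}-M_2/m|\lesssim M_3/m^2.
\end{equation}
Fix $i\in I_k$ and condition further on $W_i=x$, which we indicate by a subscript $x$. The fold total $S:=m\bar W_k$ equals $x$ plus the sum of $m-1$ draws without replacement from the other weights. Hence
\[
\E_xS-m=(x-1)\frac{n-m}{n-1},\qquad\Var_xS\le Am.
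\]
In particular $\E_xS\le m+x$, and Jensen's inequality gives
\begin{equation}\label{eq:w3low}
\E_xw_i^3\ge\frac{x^3}{(m+x)^3}\ge\frac{(x\wedge m)^3}{8m^3}.
\end{equation}

Suppose that $x<m$. As $m\le n/2$, the other weights have mean at least $1/2$ and mean square at most $2A$. Lemma~\ref{lem:cited}(i) then shows that $\P_x(S<m/4)$ is exponentially small in $m$, and in particular is $O(m^{-3})$. On $\{S\ge m/4\}$ we have $w_i\le4x/m$, and Taylor's formula for $S^{-2}$ gives
\[
\Big|w_i^2-\frac{x^2}{m^2}+\frac{2x^2(S-m)}{m^3}\Big|\lesssim\frac{x^2(S-m)^2}{m^4}.
\]
On $\{S<m/4\}$ the left side is at most $4$. Since $|\E_xS-m|\le1+x$ and $\E_x(S-m)^2\lesssim m(1+x)$, we conclude, with $y=x\wedge m$, that
\begin{equation}\label{eq:wup}
\E_xw_i^3\lesssim\frac{1+y^3}{m^3},\qquad\Big|\E_xw_i^2-\frac{y^2}{m^2}\Big|\lesssim\frac{1+y^3}{m^3}.
\end{equation}
For $x\ge m$, both bounds in \eqref{eq:wup} hold simply because $0\le w_i\le1$.

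Now average \eqref{eq:w3low} and \eqref{eq:wup} over the $n$ values of $x$, and multiply by $m$. As $1+M_3\lesssim M_3$ by \eqref{eq:M3low}, we obtain \eqref{eq:means}. Claim (ii) follows from \eqref{eq:means}, \eqref{eq:UI} and the conditional Markov inequality.

\medskip
{\bf Part III.} For $j=2,3$, Lemma~\ref{lem:cited}(ii) gives $\Var_\pi(\sum_kp_{j,k})\le2K\Var_\pi(p_{j,1})$. Since $p_{j,1}^2\le p_{3,1}$ by \eqref{eq:CS},
\[
\Var_\pi(\sqrt n\,\bar p_j)\le2m\,\E_\pi p_{3,1}\lesssim M_3/m=o_\P(1).
\]
Thus $\sqrt n\,\bar p_j=\sqrt n\,\E_\pi p_{j,1}+o_\P(1)$. Together with \eqref{eq:means}, this proves (iii).
\end{proof}

\begin{lemma}[A shift determined by the weights]\label{lem:shift}
Let Assumption~\ref{as:W} hold, and let $g$ be a square-integrable vector function with mean zero and nonsingular covariance $\Omega$. Suppose that
\[
T_n=\tau_n+\G_n[g]+o_\P(1),\qquad T_n^*=\tau_n+\zeta_n+c^{-1}\G_n^*[g]+o_\P(1),
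\]
where $\tau_n$ is nonrandom and $\zeta_n$ is a function of $W$. Then \eqref{eq:cons} holds if and only if $\zeta_n=o_\P(1)$.
\end{lemma}

\begin{proof}
Write $G:=c^{-1}\G_n^*[g]$. Recall that $\max_iW_i=o_\P(\sqrt n)$. By the Lindeberg theorem, the law of $G$ given $W$ tends to $N(0,\Omega)$ in probability.

The same limit holds given the data. This is the weighted bootstrap central limit theorem \citep{mn,pw}, and we include the short argument of \citet{h52}. Let $G'$ be computed from an independent copy $W'$ of $W$. The average $n^{-1}\sum_i(W_i-1)(W_i'-1)$ has second moment $\Var(W_1)^2/(n-1)\to0$. The Lindeberg theorem given $(W,W')$ therefore shows that $(G,G')$ tends in law to two independent $N(0,\Omega)$ vectors. So $\P_{W|X}(G\le t)$ has the normal probability as its limiting mean, and its variance tends to zero. P\'olya's argument makes the convergence uniform in $t$.

If $\zeta_n=o_\P(1)$, Markov's inequality shows that $T_n^*-\tau_n-G$ is also negligible given the data, in probability. Both distribution functions in \eqref{eq:cons} are then uniformly close to that of $N(\tau_n,\Omega)$.

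Conversely, \eqref{eq:cons} implies that $\zeta_n+G$ tends to $N(0,\Omega)$ unconditionally. Conditioning on $W$ gives
\[
\E e^{\mathrm it^\top(\zeta_n+G)}=e^{-t^\top\Omega t/2}\,\E e^{\mathrm it^\top\zeta_n}+o(1).
\]
Hence $\E e^{\mathrm it^\top\zeta_n}\to1$ for every $t$, which means that $\zeta_n=o_\P(1)$.
\end{proof}

\begin{lemma}[Three known inequalities]\label{lem:cited}
\leavevmode
\begin{enumerate}[itemsep=0pt,label=(\roman*)]
\item Let $S$ be the sum of $s$ draws without replacement from a nonnegative finite population with mean $\mu$ and mean square at most $B$. Then $\P(S\le s\mu-t)\le\exp\{-t^2/(2sB)\}$ for $t>0$.
\item Let $(I,I')$ be a uniformly chosen pair of disjoint $m$-subsets of a set of size $n=Km$, with $K\ge2$. Every real function $f$ of an $m$-subset satisfies $|\operatorname{Cov}(f(I),f(I'))|\le\Var f(I)/(K-1)$.
\item Let $X_1,\ldots,X_n$ be i.i.d.\ with a fixed law of finite support. Let $f$ be a sum of real functions, each depending on at most three of the $X_i$. Then $\E f^4\le C(\E f^2)^2$, where $C$ depends only on that law.
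\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Theorem~4 of \citet{h63}, $\E e^{-uS}$ is at most its value for sampling with replacement. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, that value is at most $\exp(-su\mu+su^2B/2)$ for $u>0$. Apply Markov's inequality with $u=t/(sB)$.

(ii) For $K=2$ this is Cauchy--Schwarz. For $K>2$, the pair $(I,I')$ is a uniform directed edge of the Kneser graph. Its adjacency eigenvalues are $(-1)^j\binom{n-m-j}{m-j}$ for $0\le j\le m$, and the eigenspace for $j=0$ consists of the constants \citep{lovasz}. After division by the degree $\binom{n-m}m$, the other eigenvalues have modulus at most $m/(n-m)=1/(K-1)$.

(iii) This is hypercontractivity on finite product spaces \citep[Theorem~10.21]{odonnell}.
\end{proof}

\end{document}
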